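\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ve}[2]{\langle #1, #2\rangle}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Price of Smoothing\\ for Parallel Coordinate Descent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To minimize a nonsmooth function $f(x)=\max_{z\in Q}\{\ve{Ax}{z}-g(z)\}$ by parallel coordinate descent, one first replaces it by a smooth approximation. We ask how long the steps can be if the \emph{best} approximation of a given accuracy $\epsilon$ is used. Suppose that $\tau$ of the $n$ coordinates are updated at a time. We show that, for every $A$ and $Q$ and in the worst case over $g$, the optimal stepsize is $\epsilon/(c+\tau r^2/n)$, up to a factor $\log^{2+o(1)}n$ on $c$. Here $r$ is the radius of $A^TQ$ and $c$ is the squared radius of the largest cube inside a coordinate projection of $A^TQ$. The exponent $2$ cannot be lowered. The optimal steps can be longer by a factor $n^{1/2-o(1)}$ than those given by any prox function in the framework of Fercoq and Richt\'arik. For their applications we remove the logarithms. In L-infinity regression and boosting with entries in $\{-1,0,1\}$, the role of $c$ is played by the Littlestone dimension of the rows. In L1 regression, a weighted Huber function is within a sharp factor $\pi/2$ of the best smoothing, for every matrix and every uniform sampling.
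\end{abstract}

\section{Introduction}

Coordinate descent is useful on large problems because a function can be far less curved along the coordinate axes than in its worst direction. A nonsmooth function has to be smoothed before this can be exploited, and then its curvature is partly our own choice. Fercoq and Richt\'arik \cite{FR} computed safe parallel stepsizes for one family of choices, namely Nesterov's smoothing \cite{N05} with a prox function that is strongly convex in a weighted $p$-norm. In this paper we optimize over \emph{all} choices.

\subsection{Smoothing and stepsizes}

Let $\hat S$ be a \emph{uniform sampling}: a random subset of $[n]=\{1,\dots,n\}$ with $\Prob(i\in\hat S)=\rho>0$ for all $i$. The main example is the \emph{$\tau$-nice} sampling, a uniformly random set of size $\tau$, for which $\rho=\tau/n$. Write $h_{[S]}=\sum_{i\in S}h_ie_i$, and let $\|\cdot\|$ be the Euclidean norm. The theory of parallel coordinate descent \cite{RT} allows the stepsize $1/\beta$ on a function $\phi$ which satisfies the expected separable overapproximation (ESO)
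\begin{equation}\label{eq:ESO}
\Exp\,\phi(x+h_{[\hat S]})\le\phi(x)+\rho\Big(\ve{\nabla\phi(x)}{h}+\frac\beta2\|h\|^2\Big),\qquad x,h\in\R^n.
\end{equation}

Call $\phi$ an \emph{$\epsilon$-smoothing} of $f$ if it is convex and differentiable and $f\le\phi\le f+\epsilon$. Accuracy can be traded for stepsize, and the quantity that matters is the product $\kappa=\epsilon\beta$. If $R$ measures the distance to a solution, the leading terms of the standard iteration bounds for the plain method \cite{RT,FR} and the accelerated method \cite{APPROX} are of order
\[
\frac n\tau\times\frac{\kappa R^2}{\epsilon^2}\qquad\text{and}\qquad\frac n\tau\times\frac{\sqrt\kappa\,R}{\epsilon}.
\]
Our question is: \emph{what is the smallest possible $\kappa$, and which feature of $f$ determines it?}

\subsection{Two standard smoothings}

Consider $f(x)=\max_{j\le m}\{\ve{a_j}{x}-b_j\}$, where each $a_j\in[-1,1]^n$ has at most $\omega$ nonzeros.
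\begin{enumerate}
\item The Moreau envelope gives $\kappa\le\omega/2$. In general nothing better is possible for $\tau=n$, but this bound gains nothing from a small $\tau$.
\item For the log-sum-exp function, \cite{FR} gives $\kappa=\beta'\ln m$, with $\beta'\ge1+\frac{(\omega-1)(\tau-1)}{n-1}$ and $\beta'=1$ for $\tau=1$. This can be exponentially smaller than $\omega$.
\end{enumerate}
Both bounds can be far from the truth. If the $a_j$ are the incidence vectors of the lines of a projective plane, they are at least of order $\sqrt n$ and $\log n$, respectively. We will see that $\kappa=O(1)$ is attainable for all $\tau\le\sqrt n$.

\subsection{Brief literature review}

\textbf{Smoothing.} The closest work is \cite{FR}. It was applied to boosting in \cite{Fer}, and other smoothings were combined with coordinate descent by Chorobura and Necoara \cite{CN}. Qu and Richt\'arik \cite{QR} computed ESO parameters for arbitrary samplings from a quadratic upper bound. These papers analyze given smoothings. Samakhoana and Grimmer \cite{SG} proved that log-sum-exp is nearly optimal among the approximations of $\max_j y_j$ that are smooth in the $\ell_\infty$ norm, a statement which involves neither a matrix nor a sampling. We know of no earlier study of the optimal smoothing under \eqref{eq:ESO}.

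\textbf{Martingales and combinatorial dimensions.} The construction of smooth functions from martingale inequalities goes back to Pisier \cite{Pis}. It underlies the optimal regularizers of online learning \cite{SST,GSJ}, and Lemma~\ref{lem:walk} below is an instance of it. Alon et al.\ \cite{ABCH} and Rudelson and Vershynin \cite{RV} bounded covering numbers in terms of cubes in coordinate projections. The results of \cite{RV} yield the factor $\log^2n$ for random walks whose coordinates are fixed in advance. Smoothing requires walks whose coordinates are chosen adaptively. For these, the best bound we can extract from the literature is $\log^{3+o(1)}n$, by inserting the $\ell_\infty$ covering numbers of \cite{RV} into sequential chaining \cite{RST}. For Boolean classes, Alon et al.\ \cite{ABDMNY} bounded adaptive walks of fixed length by the Littlestone dimension.

\subsection{Contents}

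Section~\ref{sec:price} defines the price of smoothing and lists our contributions. Section~\ref{sec:parallel} reduces parallel samplings to the serial one, and Section~\ref{sec:serial} proves the main theorem. Section~\ref{sec:app} treats L-infinity regression, boosting and L1 regression.

\section{The Price of Smoothing}\label{sec:price}

\subsection{Setup}

The letter $C$ denotes absolute constants, which may change from line to line.
\begin{enumerate}
\item \textbf{(Structure of $f$)} As in \cite{FR}, $f(x)=\max_{z\in Q}\{\ve{Ax}{z}-g(z)\}$, where $A\in\R^{m\times n}$, the set $Q$ is compact and convex, and $g:\R^m\to\R$ is convex. We put
\[
K=A^TQ,\qquad f_K(x)=\max_{u\in K}\ve{u}{x},
\]
so that $f=f_K$ when $g\equiv0$. We assume that $K$ has more than one point.

\item \textbf{(Weights)} Blocks are single coordinates. An ESO with weights $w$, in which $\sum_iw_ih_i^2$ replaces $\|h\|^2$, reduces to \eqref{eq:ESO} on dividing column $i$ of $A$ by $\sqrt{w_i}$.

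\item \textbf{(Radius)} $r(K)$ is the radius of the smallest Euclidean ball containing $K$.

\item \textbf{(Cubes)} $c(K)$ is the supremum of $\gamma^2|S|$ over all $\gamma\ge0$ and $S\subseteq[n]$ such that the projection of $K$ onto $\R^S$ contains a translate of $[-\gamma,\gamma]^S$. Equivalently, for some vector $s$,
\begin{equation}\label{eq:cube}
f_K(x)\ge\ve{s}{x}+\gamma\|x\|_1\qquad\text{for all $x$ supported in $S$}.
\end{equation}
\end{enumerate}

\begin{defn}
The \emph{price of smoothing} $\kappa(K,\hat S)$ is the infimum of $\epsilon\beta$ over all $\epsilon,\beta>0$ for which some $\epsilon$-smoothing of $f_K$ satisfies \eqref{eq:ESO}. For the $\tau$-nice sampling we write $\kappa_\tau$.
\end{defn}

Replacing $\phi$ by $\mu\phi(\cdot/\mu)$ turns $(\epsilon,\beta)$ into $(\mu\epsilon,\beta/\mu)$. Hence the price is the same at every accuracy.

\subsection{Nesterov's form is no restriction}

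If $\phi$ is an $\epsilon$-smoothing of $f_K$, then its convex conjugate satisfies
\begin{equation}\label{eq:conj}
-\epsilon\le\phi^*\le0\ \text{ on }K,\qquad\phi^*=+\infty\ \text{ outside }K.
\end{equation}
In particular $\nabla\phi$ takes values in $K$. We will also use the standard fact that a convex function is $L$-smooth in a norm if and only if its conjugate is $1/L$-strongly convex in the dual norm.

The next result shows that $g\equiv0$ is the worst case, and that one prox function serves all $g$.

\begin{prop}\label{prop:form}
Let $\phi$ be an $\epsilon$-smoothing of $f_K$ satisfying \eqref{eq:ESO}. Then, for every $g$,
\[
\phi_g(x)=\max_{z\in Q}\{\ve{Ax}{z}-g(z)-\phi^*(A^Tz)\}
\]
is an $\epsilon$-smoothing of $f$ satisfying \eqref{eq:ESO} with the same $\beta$.
\end{prop}

\begin{proof}
The function $\phi_g$ is convex, and $f\le\phi_g\le f+\epsilon$ by \eqref{eq:conj}. By the minimax theorem, $\phi_g(x)=\inf_y\{f(x-y)+\phi(y)\}$. Fix $x$ and take a minimizing sequence $y_k$ such that $\nabla\phi(y_k)$ converges to some $u\in K$. We have $\phi_g(x+h)\le f(x-y_k)+\phi(y_k+h)$ for all $h$. Applying \eqref{eq:ESO} at $y_k$ and passing to the limit, we obtain \eqref{eq:ESO} for $\phi_g$ at $x$, with $u$ in place of the gradient. The choice $h=te_i$ and convexity show that the partial derivatives of $\phi_g$ at $x$ exist and equal $u_i$. A convex function with this property is differentiable at $x$.
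\end{proof}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A formula for the price.} We determine $\kappa_\tau$ for every $A$, $Q$ and $\tau$, with the precision shown in the first row of the table. By \eqref{eq:cube}, this says that up to logarithms the only obstruction to long serial steps is an L1 norm lying below $f_K$ on a coordinate subspace.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Price & Up to a factor & Theorem\\
\hline
any $A$ and $Q$ & $c(K)+\frac\tau n r(K)^2$ & $C\log^2n\,(\log\log n)^3$ & \ref{thm:main}\\
$Q$ simplex, $A_{ji}\in\{-1,0,1\}$ & $\Ldim(A)+\frac\tau n r(K)^2$ & $C$ & \ref{thm:ldim}\\
L1 regression & price of weighted Huber & $\pi/2$ & \ref{thm:l1}\\
\hline
\end{tabular}
\end{center}

\item \textbf{The optimal exponent.} The factor $\log^2n$ is necessary. The new step in the upper bound is a chaining argument whose norms adapt to the walk. Adaptivity then costs $\log n$ once, rather than at each of $\log n$ scales.

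\item \textbf{Parallelism is an additive cost.} In \cite{FR} the serial price is multiplied by a factor depending on $\omega$ and $\tau$. For the best smoothing the two costs add. Moreover, no uniform sampling, however well adapted to the data, beats the $\tau$-nice sampling of the same expected size by more than a factor $9$ (Theorem~\ref{thm:parallel}).

\item \textbf{Scope.} Our lower bounds concern stepsizes that satisfy \eqref{eq:ESO}; they are not lower bounds for all algorithms. The weighted Huber function is as cheap to differentiate as the smoothing in \cite{FR}. We make no such claim for the other smoothings constructed here.
\end{enumerate}

\section{From Serial to Parallel Samplings}\label{sec:parallel}

For $\tau=1$, inequality \eqref{eq:ESO} is equivalent to
\begin{equation}\label{eq:coord}
\phi(x+te_i)\le\phi(x)+t\nabla_i\phi(x)+\tfrac\beta2t^2\qquad\text{for all }x,t,i.
\end{equation}
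Since $x+h$ is a convex combination of the points $x\pm\|h\|_1e_i$, a convex function satisfying \eqref{eq:coord} is $\beta$-smooth in $\|\cdot\|_1$ (see also \cite{KKSJ}). Its conjugate is therefore $1/\beta$-strongly convex in $\|\cdot\|_\infty$.

\begin{thm}[Additive law]\label{thm:parallel}
We have $\kappa_n=r(K)^2/2$. For every uniform sampling,
\[
\max\{\kappa_1,\rho\kappa_n\}\le\kappa(K,\hat S)\le\kappa_n .
\]
For the $\tau$-nice sampling, $\kappa_\tau\le(2\sqrt{\kappa_1}+\sqrt{\rho\kappa_n})^2$.
\end{thm}

\begin{proof}
Write $r=r(K)$, let $u_0$ be the center of the smallest ball containing $K$, and put $d(u)=\frac12(\|u-u_0\|^2-r^2)$. The function $\max_{u\in K}\{\ve{u}{x}-d(u)\}$ is a $1$-smooth $(r^2/2)$-smoothing of $f_K$. It satisfies \eqref{eq:ESO} with $\beta=1$ for every uniform sampling. Conversely, let $\phi$ be a $\beta$-smooth $\epsilon$-smoothing and let $u_1$ minimize $\phi^*$. Strong convexity and \eqref{eq:conj} give $\|u-u_1\|^2\le2\epsilon\beta$ on $K$. Hence $\kappa_n=r^2/2\ge\kappa(K,\hat S)$.

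Now let $\phi$ satisfy \eqref{eq:ESO}. The choice $h=te_i$ gives \eqref{eq:coord}. By Jensen's inequality the left side of \eqref{eq:ESO} is at least $\phi(x+\rho h)$, so $\phi$ is $(\beta/\rho)$-smooth. This proves the lower bound.

For the last claim, fix $\kappa'>\kappa_1$ and $L_1,L_2>0$. Let $\phi_1$ be a $(\kappa'/L_1)$-smoothing satisfying \eqref{eq:coord} with constant $L_1$, and put $\phi=(\phi_1^*+d/L_2)^*$. This is a $(\kappa'/L_1+\kappa_n/L_2)$-smoothing which is $L_1$-smooth in $\|\cdot\|_1$ and $L_2$-smooth in $\|\cdot\|$.

Following Hoeffding \cite{Hoe}, we compare with sampling with replacement. Let $I_1,\dots,I_\tau$ be independent and uniform in $[n]$, and let $\hat S$ be a uniformly random $\tau$-set containing them. Then $\hat S$ is $\tau$-nice, and by symmetry $\Exp[\sum_kh_{I_k}e_{I_k}\mid\hat S]=h_{[\hat S]}$. The vectors $Y_k=h_{I_k}e_{I_k}-h/n$ are independent and centered, with $\Exp\|Y_k\|_1^2\le4\|h\|^2/n$. Using Jensen's inequality and then removing the $Y_k$ one at a time,
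\[
\Exp\,\phi(x+h_{[\hat S]})\le\Exp\,\phi\Big(x+\rho h+\sum_{k=1}^\tau Y_k\Big)\le\phi(x+\rho h)+2\rho L_1\|h\|^2 .
\]
So \eqref{eq:ESO} holds with $\beta=4L_1+\rho L_2$. Finally, minimize $(4L_1+\rho L_2)(\kappa'/L_1+\kappa_n/L_2)$ over $L_1,L_2$ and let $\kappa'\downarrow\kappa_1$.
\end{proof}

\section{The Serial Price}\label{sec:serial}

We first express $\kappa_1$ through random walks (Section~\ref{sec:walks}). We then use $c(K)$ to partition $K$ (Section~\ref{sec:part}), and finally chain along the partitions (Section~\ref{sec:chain}).

\subsection{Coordinate walks}\label{sec:walks}

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. A sequence $(v_t)$ is \emph{predictable} if $v_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. A \emph{walk} is a random vector
\[
X=\sum_{t=1}^N\xi_te_{i_t},
\]
where $(i_t)$ is a predictable sequence in $[n]$ and $N$ is a bounded stopping time. Write $T=\Exp N$. Then $\Exp X=0$ and $\Exp\|X\|^2=T$, and hence $0\le\Exp f_K(X)\le r(K)\sqrt T$.

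\begin{lem}\label{lem:walk}
$\kappa_1=\sup\,(\Exp f_K(X))^2/(2T)$, where the supremum is over all walks with $T>0$.
\end{lem}

\begin{proof}
Call the supremum $W$. If an $\epsilon$-smoothing $\phi$ satisfies \eqref{eq:coord}, then for all $\eta>0$,
\[
\eta\,\Exp f_K(X)\le\Exp\,\phi(\eta X)\le\phi(0)+\tfrac12\beta\eta^2T\le\epsilon+\tfrac12\beta\eta^2T.
\]
Optimizing $\eta$ gives $W\le\epsilon\beta$.

Conversely, let $\phi_\eta(x)=\sup\{\Exp f_K(x+\eta X)-\eta^2T/2\}$, the supremum being over all walks, including the empty one. This function is convex and has the Lipschitz constant of $f_K$. Since $f_K$ is subadditive, $f_K\le\phi_\eta\le f_K+W$. Considering walks that start with coordinate $i$, we get
\begin{equation}\label{eq:second}
\phi_\eta(x+te_i)+\phi_\eta(x-te_i)-2\phi_\eta(x)\le t^2
\end{equation}
for $t=\eta$. Thus the sequence $k\mapsto\phi_\eta(x+k\eta e_i)-k^2\eta^2/2$ is concave, and \eqref{eq:second} holds for all $t\in\eta\mathbb Z$.

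By the Arzel\`a--Ascoli theorem, $\phi_\eta$ has a locally uniform limit $\phi$ along some sequence $\eta\to0$, and $\phi$ satisfies \eqref{eq:second} for all real $t$. So $t\mapsto\phi(x+te_i)$ is convex and becomes concave when $t^2/2$ is subtracted. It follows that $\phi$ is differentiable and satisfies \eqref{eq:coord} with $\beta=1$. Hence $\kappa_1\le W$.
\end{proof}

We bound walks with the following standard inequality.

\begin{lem}\label{lem:select}
Fix a walk. Let $\mathcal V$ be a countable family of real predictable sequences, with weights $\pi_v>0$ of sum at most $1$. Let $V\in\mathcal V$ be chosen as a function of $\xi_1,\dots,\xi_N$. Then for all $\eta>0$,
\[
\Exp\sum_{t\le N}\xi_tV_t\le\frac1\eta\,\Exp\ln\frac1{\pi_V}+\frac\eta2\,\Exp\sum_{t\le N}V_t^2 .
\]
For finite $\mathcal V$, the left side is at most $(2\ln|\mathcal V|\cdot\Exp\sum_{t\le N}V_t^2)^{1/2}$.
\end{lem}

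\begin{proof}
Since $\cosh s\le e^{s^2/2}$, optional stopping gives $\Exp\sum_v\pi_v\exp\big(\sum_{t\le N}(\eta\xi_tv_t-\eta^2v_t^2/2)\big)\le1$. Keep only the term $v=V$ and apply Jensen's inequality. For the last claim use equal weights and optimize $\eta$.
\end{proof}

\subsection{Partitions}\label{sec:part}

Put $\Lambda=\ln(6n)$, and let $\lambda$ be the least integer with $2^{2^\lambda}>4n$. Thus $\lambda$ is of order $\log\log n$, and $\Lambda\le2^\lambda$.

Let $J\subseteq[n]$ and $F\subset\R^J$. A pair $(S,s)$ with $S\subseteq J$ and $s\in\mathbb Z^S$ is \emph{shattered} by $F$ if for every $S'\subseteq S$ some $u\in F$ has $u_i\ge s_i+1$ on $S'$ and $u_i\le s_i$ on $S\setminus S'$. The next lemma is a version of the counting argument of Rudelson and Vershynin \cite{RV}.

\begin{lem}\label{lem:count}
Let $F\subset\R^J$ be finite and nonempty, with $\|u-v\|_\infty>4\lambda$ for all distinct $u,v\in F$. Then $F$ shatters at least $|F|^{1/2}$ pairs.
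\end{lem}

\begin{proof}
We use induction on $|F|$. A single point shatters the empty pair. Let $|F|\ge2$ and let $u$ be uniform on $F$. We claim that there are $i\in J$ and $s\in\mathbb Z$ such that
\[
a=\Prob(u_i\le s)>0,\qquad b=\Prob(u_i\ge s+1)>0,\qquad\sqrt a+\sqrt b\ge1 .
\]
Suppose not. Let $m_i$ be a median of $u_i$ rounded down, and put $t_j=\Prob(u_i>m_i+1+j)$. Then $t_0\le1/2$, and the choice $s=m_i+1+j$ gives $\sqrt{t_{j+1}}\le1-\sqrt{1-t_j}\le t_j$. Hence $t_\lambda\le2^{-2^\lambda}<1/(4n)$. In the same way $\Prob(u_i<m_i-\lambda)<1/(4n)$. So more than half of $F$, and thus at least two points, lie in a box of side $2\lambda+1$. This is a contradiction.

Let $F_-=\{u\in F:u_i\le s\}$ and $F_+=\{u\in F:u_i\ge s+1\}$. A pair shattered by both sets cannot involve coordinate $i$. Appending $(i,s)$ to it gives a pair that is shattered by $F$ but by neither $F_-$ nor $F_+$. So $F$ shatters at least $|F_-|^{1/2}+|F_+|^{1/2}\ge|F|^{1/2}$ pairs.
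\end{proof}

Given a probability vector $p$ on $[n]$, call a set \emph{$(p,\delta)$-small} if any two of its points $u,v$ satisfy
\begin{equation}\label{eq:small}
\sum_{i=1}^np_i\exp\big((u_i-v_i)^2/\delta^2\big)\le3 .
\end{equation}

\begin{lem}\label{lem:part}
Let $c(K)=1$, $\delta>0$, and let $p$ be a probability vector. Every $P\subseteq K$ of $\ell_\infty$-diameter at most $2\delta\sqrt\Lambda$ can be partitioned into at most $\exp(C\lambda^3/\delta^2)$ sets that are $(p,\delta)$-small.
\end{lem}

\begin{proof}
Put $\gamma=\delta/4$ and $B=8\sqrt\Lambda$, so that the diameter of $P$ is at most $B\gamma$. For an integer $j\ge0$ and $q=4^j$, call $u,v$ \emph{$j$-far} if
\[
p\{i:|u_i-v_i|>2^j\gamma\}\ge e^{-2q}.
\]

Let $F\subseteq P$ be a finite set of at least two pairwise $j$-far points. We bound $H=\ln|F|$. Draw $M=\lceil2He^{2q}\rceil\le3He^{2q}$ indices independently from $p$. The probability that two given points differ by at most $2^j\gamma$ on all of them is at most $e^{-2H}$. Hence there is a set $J$ with $|J|\le M$ on which all pairs are more than $2^j\gamma$ apart in $\ell_\infty$.

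Project $F$ onto $\R^J$, divide by $\theta=2^j\gamma/(4\lambda)$, and apply Lemma~\ref{lem:count}. If $(S,s)$ is shattered, then \eqref{eq:cube} holds on $S$ with $\theta/2$ in place of $\gamma$. Therefore
\[
|S|\le D:=4/\theta^2=64\lambda^2/(q\gamma^2).
\]
Moreover, each $s_i$ has at most $B\gamma/\theta\le4\lambda B$ possible values. For every $t\in(0,1]$ we thus have
\[
e^{H/2}\le\sum_{S\subseteq J,\ |S|\le D}(4\lambda B)^{|S|}\le t^{-D}(1+4\lambda Bt)^M\le t^{-D}e^{4\lambda BMt}.
\]
With $t=e^{-2q}/(48\lambda B)$ the last exponent is at most $H/4$. Hence
\begin{equation}\label{eq:H}
H\le4D\big(2q+\ln(48\lambda B)\big)\le C\lambda^2\gamma^{-2}(1+\lambda4^{-j}).
\end{equation}

There are at most $C\lambda$ values of $j$ with $2^j<B$. For each of them take a maximal pairwise $j$-far set $F_j\subseteq P$, and assign to every $u\in P$ a point of $F_j$ which is not $j$-far from $u$. Put two points in the same part if all their assignments agree. Summing \eqref{eq:H} over $j$ shows that there are at most $\exp(C\lambda^3/\delta^2)$ parts.

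If $u,v$ lie in the same part, then $p\{i:|u_i-v_i|>2^{j+1}\gamma\}\le2e^{-2\cdot4^j}$ for every $j\ge0$ (for $2^j\ge B$ this set is empty). Where $|u_i-v_i|\le2^{j+2}\gamma$, the exponent in \eqref{eq:small} is at most $4^j$. So the sum in \eqref{eq:small} is at most $e^{1/4}+2\sum_{j\ge0}e^{-4^j}<3$.
\end{proof}

\subsection{General bound}\label{sec:chain}

We can now prove the main result.

\begin{thm}[Price of smoothing]\label{thm:main}
For every $K\subset\R^n$ and $1\le\tau\le n$,
\[
\frac14\Big(c(K)+\frac\tau n\,r(K)^2\Big)\ \le\ \kappa_\tau\ \le\ C\Lambda^2\lambda^3\,c(K)+\frac\tau n\,r(K)^2 .
\]
If $n$ is a power of $4$, there is an L1 regression problem with $\kappa_1\ge\frac1{64}(\log_4n)^2c(K)$.
\end{thm}

\begin{proof}
\emph{Lower bound.} If \eqref{eq:cube} holds, the walk that visits each coordinate of $S$ once has $T=|S|$ and $\Exp f_K(X)\ge\gamma|S|$. By Lemma~\ref{lem:walk}, $\kappa_1\ge c(K)/2$. Now apply Theorem~\ref{thm:parallel}.

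\emph{Upper bound.} Theorem~\ref{thm:parallel} gives $\kappa_\tau\le8\kappa_1+\frac\tau nr(K)^2$. Scale $K$ so that $c(K)=1$; then $K$ has $\ell_\infty$-diameter at most $2$. By Lemma~\ref{lem:walk}, it suffices to show that every walk with $T>0$ satisfies
\begin{equation}\label{eq:goal}
\Exp f_K(X)\le C\Lambda\lambda^{3/2}\sqrt T .
\end{equation}
Choose $Z\in K$, as a function of $X$, with $\ve{Z}{X}=f_K(X)$. Define a probability law $\nu$ for a pair $(Z,I)\in K\times[n]$ by
\[
\Exp_\nu\,G(Z,I)=\frac1T\,\Exp\sum_{t\le N}G(Z,i_t)\qquad\text{for all functions }G.
\]
It has finite support. For $P\subseteq K$, let $\nu_P$ be the law of $I$ given $Z\in P$, or any law if this event is null.

We build nested partitions $\cP_0=\{K\},\cP_1,\cP_2,\dots$ of $K$. Put $\delta_k=2^{1-k}$, and suppose that the cells of $\cP_k$ have $\ell_\infty$-diameter at most $\delta_k\sqrt\Lambda$. Using Lemma~\ref{lem:part}, split each $P\in\cP_k$ into $(p^P,\delta_{k+1})$-small cells, where
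\[
p^P_i=\frac12\nu_P(i)+\frac1{2n}.
\]
Since $p_i^P\ge1/(2n)$, inequality \eqref{eq:small} shows that the new cells have diameter at most $\delta_{k+1}\sqrt\Lambda$, and the construction can continue. The partitions are deterministic, and $\ln|\cP_k|\le C\lambda^34^k$.

Fix a point in each cell, and let $Z_k$ be the point of the cell of $\cP_k$ containing $Z$. Let $H_k$ be the conditional Shannon entropy, under $\nu$, of $I$ given this cell. Then $\ln n\ge H_0\ge H_1\ge\dots\ge0$. The nonnegative numbers $\Delta_k=H_{k-1}-H_{k+1}$ therefore satisfy
\begin{equation}\label{eq:budget}
\sum_{k\ge1}\Delta_k\le2\ln n .
\end{equation}

Let $k\ge1$. Consider a cell $P'\in\cP_{k+1}$ of positive $\nu$-probability, and the cell $P\in\cP_{k-1}$ containing it. On the event $Z\in P'$ the vector $v=Z_{k+1}-Z_k$ is constant. It is the difference of two points of one cell of $\cP_k$, and that cell is $(p^P,\delta_k)$-small. We use the Gibbs inequality $\sum_ip'_iG_i\le\ln\sum_ip_ie^{G_i}+\KL(p'\|p)$, together with $p^P\ge\nu_P/2$, to get
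\[
\sum_i\nu_{P'}(i)\,v_i^2\le\delta_k^2\big(\ln3+\KL(\nu_{P'}\|p^P)\big)\le\delta_k^2\big(\ln6+\KL(\nu_{P'}\|\nu_P)\big).
\]
The $\nu$-average of the last divergence over $P'$ equals $\Delta_k$. By the definition of $\nu$,
\[
\Exp\sum_{t\le N}(Z_{k+1}-Z_k)_{i_t}^2\le T\delta_k^2(\ln6+\Delta_k).
\]
The vector $Z_{k+1}-Z_k$ takes at most $|\cP_{k+1}|$ values, and each value $v$ defines a predictable sequence $(v_{i_t})$. So Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:link}
\Exp\ve{Z_{k+1}-Z_k}{X}\le C\lambda^{3/2}\sqrt{T(1+\Delta_k)}\le C\lambda^{3/2}\sqrt T\,(1+\Delta_k).
\end{equation}

It remains to treat the two ends of the chain. We have $\Exp\ve{Z_0}{X}=0$. Since $\|Z_1-Z_0\|_\infty\le2$, Lemma~\ref{lem:select} gives $\Exp\ve{Z_1-Z_0}{X}\le C\lambda^{3/2}\sqrt T$. For $k^*=\lceil\log_2(2n)\rceil$ we have $\delta_{k^*}\le1/n$, and so
\[
\Exp\ve{Z-Z_{k^*}}{X}\le\frac{\sqrt\Lambda}n\,\Exp\|X\|_1\le\frac{\sqrt\Lambda}{n}\sqrt{nT}\le C\sqrt T .
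\]
Adding \eqref{eq:link} for $1\le k<k^*$ and using \eqref{eq:budget} proves \eqref{eq:goal}.

\emph{Example.} We use a discrete form of the H\"older-$\frac12$ class, a classical borderline case for empirical processes. Let $n=4^k$. For $0\le l\le k$, let $\mathcal I_l$ be the partition of $[n]$ into $4^l$ intervals of equal length, and set
\[
f_K(x)=\sum_{l=0}^k2^{-l}\sum_{J\in\mathcal I_l}\Big|\sum_{i\in J}x_i\Big| .
\]
For the walk that visits every coordinate once, Khintchine's inequality gives $\Exp f_K(X)\ge(k+1)\sqrt{n/2}$. Hence $\kappa_1\ge k^2/4$.

Now suppose that \eqref{eq:cube} holds. As $f_K$ is even, we may take $s=0$. Let $x$ take the values $+1$ and $-1$ alternately along $S$. Then every interval sum is $0$ or $\pm1$, and
\[
\gamma|S|\le f_K(x)\le\sum_{l}2^{-l}\min\{4^l,|S|\}\le4\sqrt{|S|}.
\]
Thus $c(K)\le16$.
\end{proof}

We make three comments.
\begin{enumerate}
\item For the best smoothing, the stepsize stays within a constant of the serial one until $\tau$ reaches $n\kappa_1/\kappa_n$, and then decays like $1/\tau$. Up to logarithms this threshold is $n\,c(K)/r(K)^2$. Unlike $\omega$, it does not depend on how $f$ is represented.

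\item The gain over \cite{FR} can be polynomial. Let $n=m=k^2$, let $U$ be a $k\times k$ Hadamard matrix, split $x$ into $k$ groups $x^1,\dots,x^k$ of size $k$, and take
\[
f_K(x)=\Big(\sum_{l=1}^k\|Ux^l\|_\infty^2\Big)^{1/2},\qquad Q=\Big\{z:\sum_{l=1}^k\|z^l\|_1^2\le1\Big\}.
\]
If $x$ consists of random signs on $S$, then $\Exp f_K(x)^2\le C|S|\ln(2k)$. So $c(K)\le C\ln(2k)$, and clearly $r(K)^2\le k$. By Theorem~\ref{thm:main}, $\kappa_\tau$ is polylogarithmic for all $\tau\le\sqrt n$.

In \cite{FR}, the prox function has range $D$ on $Q$ and is $\sigma$-strongly convex in a norm $\|z\|_v=(\sum_jv_j^p|z_j|^p)^{1/p}$ with $1\le p\le2$. The resulting price is at least $(D/\sigma)\max_i(\|Ae_i\|_v^*)^2$. Since $Q$ is symmetric, $D/\sigma\ge\frac12\max_{z\in Q}\|z\|_v^2$. Take the largest weight in each group, and let $\bar v$ be the smallest of these $k$ numbers. Putting $k^{-1/2}$ on the corresponding $k$ coordinates gives $z\in Q$ with $\|z\|_v\ge\bar vk^{1/p-1/2}$. A column from the group attaining $\bar v$ has $\|Ae_i\|_v^*\ge k^{1-1/p}/\bar v$. So the price obtained in \cite{FR} is at least $\sqrt n/2$, for every $p$, $v$ and prox function.

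\item We do not know whether the factor $\lambda^3$ can be removed.
\end{enumerate}

\section{Applications}\label{sec:app}

For the problems studied in \cite{FR}, we now find the price up to constants. The rows of $A$ are denoted by $a_1,\dots,a_m$.

\subsection{L-infinity regression and boosting}

Let $Q$ be the unit simplex, so that $K$ is the convex hull of the rows, and let $A$ have entries in $\{-1,0,1\}$. The \emph{Littlestone dimension} \cite{Lit} of a set $\mathcal R$ of rows is defined recursively. It is $-1$ for the empty set and at least $0$ otherwise. It is at least $\ell+1$ if there are a column $i$ and two different values $y$ for which $\{a\in\mathcal R:a^{(i)}=y\}$ has dimension at least $\ell$. Here $\ell\ge0$, and $a^{(i)}$ is entry $i$ of the row $a$. We write $\Ldim(A)$ for the dimension of the set of all rows.

\begin{thm}[Maximum of affine functions]\label{thm:ldim}
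We have $\Ldim(A)/8\le\kappa_1\le C\Ldim(A)$. Consequently, $\kappa_\tau$ is within absolute constants of $\Ldim(A)+\frac\tau nr(K)^2$.
\end{thm}

\begin{proof}
Write $\ell=\Ldim(A)\ge1$. Let $\phi$ be an $\epsilon$-smoothing satisfying \eqref{eq:coord}. We claim that the convex hull of any set of rows of dimension at least $j$ contains a point where $\phi^*\le-j/(8\beta)$. For $j=0$ this is \eqref{eq:conj}. In the induction step, the two subsets in the definition supply two points at $\ell_\infty$-distance at least $1$, and strong convexity gains $1/(8\beta)$ at their midpoint. By \eqref{eq:conj}, $\epsilon\beta\ge\ell/8$.

For the upper bound we adapt the sampling and chaining argument of \cite{ABDMNY} to walks of random length. By Lemma~\ref{lem:walk} we must show that $\Exp f_K(X)\le C\sqrt{\ell T}$. Since $f_K(X)\le N$, we may assume $T>\ell$. Let $a$ be a row attaining $f_K(X)$, and put $y_t=a^{(i_t)}$, so that $f_K(X)=\sum_{t\le N}\xi_ty_t$.

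Consider Littlestone's predictor. It keeps a set $\mathcal R$ of rows, initially all of them. At time $t$ it predicts a value $y$ that maximizes the dimension of $\{a'\in\mathcal R:a'^{(i_t)}=y\}$, with a fixed rule for ties. When it is \emph{corrected} with a value, it keeps only the rows having that value. Correcting a wrong prediction with $y_t$ lowers the dimension of $\mathcal R$ and retains $a$, so this can happen at most $\ell$ times.

Let $U_t$ be independent uniform variables on $[0,1]$, independent of the signs. Put $\alpha_k=\min\{1,4^k\ell/T\}$, and let $k^*$ be the first index with $\alpha_k=1$. For $0\le k\le k^*$, run a copy of the predictor which is \emph{checked} at the times $t\le N$ with $U_t\le\alpha_k$, and is corrected if it is then wrong. Call its predictions $y_t^k$. Given the signs, $y^k_t$ is independent of $U_t$, and hence
\begin{equation}\label{eq:mistakes}
\Exp\,|\{t\le N:y_t^k\ne y_t\}|\le\ell/\alpha_k .
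\end{equation}

The \emph{record} of copy $k$ lists, for each correction, the value supplied and the number $G\ge1$ of checks since the previous correction or the start. For fixed $(U_t)$, each possible record determines a predictable sequence of predictions. Give a record the weight $\frac12\prod\frac16\,4^{-k}\exp(-4^{-k}G)$, with one factor per correction. These weights have sum at most $1$. The expected number of checks is $\alpha_kT\le4^k\ell$, so the weight $\pi$ of the actual record satisfies
\[
\Exp\ln(1/\pi)\le\ln2+\ell\ln(6\cdot4^k)+\ell\le C\ell(k+1).
\]

Apply Lemma~\ref{lem:select}, for fixed $(U_t)$, to pairs of records of copies $k$ and $k+1$ with product weights. Average over $(U_t)$, use \eqref{eq:mistakes} and optimize $\eta$. For $k<k^*$ this gives
\[
\Exp\sum_{t\le N}\xi_t(y_t^{k+1}-y_t^k)\le C\sqrt{\ell(k+1)\cdot\ell/\alpha_k}=C\sqrt{k+1}\;2^{-k}\sqrt{\ell T}.
\]
In the same way $\Exp\sum_{t\le N}\xi_ty_t^0\le C\sqrt{\ell T}$. Finally, $\Exp\sum_{t\le N}\xi_t(y_t-y_t^{k^*})\le2\ell\le2\sqrt{\ell T}$ by \eqref{eq:mistakes}. These bounds sum to $C\sqrt{\ell T}$. The claim about $\kappa_\tau$ follows from Theorem~\ref{thm:parallel}.
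\end{proof}

We note two consequences.
\begin{enumerate}
\item For the lines of a projective plane we have $\Ldim(A)\le2$, because two points determine a line. Also $r(K)^2\le\omega\le\sqrt n+1$. This proves the claim made in the introduction.

\item For real entries in $[-1,1]$ and at most $\omega$ nonzeros per row, the two standard smoothings and Theorem~\ref{thm:parallel} give
\[
\kappa_\tau\le8\min\{\ln m,\ \omega/2\}+\omega\tau/n ,
\]
whereas the bound of \cite{FR} is at least of order $(1+\omega\tau/n)\ln m$. Our bound has the right order for all $m\ge2$, $\omega$ and $\tau$. Indeed, take as rows all sign patterns on $\ell=\min\{\omega,\lfloor\log_2m\rfloor\}$ columns, repeat the first column $\omega-\ell$ more times, and pad with zero columns. Then $\Ldim(A)=\ell$ and $r(K)^2=\omega$.
\end{enumerate}

\subsection{L1 regression}

Let $Q=[-1,1]^m$, so that $f_K(x)=\|Ax\|_1$, and assume that $A$ has no zero row. For $\mu>0$, let $\psi_\mu(t)$ be the Huber function, equal to $t^2/(2\mu)+\mu/2$ for $|t|\le\mu$ and to $|t|$ otherwise. Given a uniform sampling, define
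\[
M_j=\frac1\rho\,\Exp\big[(a_j)_{[\hat S]}(a_j)_{[\hat S]}^T\big],\qquad
\Gamma=\max\Big\{\sum_{j=1}^m\sqrt{\tr(M_jY)}\;:\;Y\succeq0,\ \tr Y=1\Big\}.
\]
This is a convex problem. Let $Y^*$ solve it, and put $\mu_j=\sqrt{\tr(M_jY^*)}$.

\begin{thm}[L1 regression]\label{thm:l1}
For every $A$ and every uniform sampling,
\[
\Gamma^2/\pi\le\kappa(K,\hat S)\le\Gamma^2/2 .
\]
The upper bound is achieved by $\phi(x)=\sum_j\psi_{\mu_j}(\ve{a_j}{x})$. Neither constant can be improved.
\end{thm}

\begin{proof}
Since $\tr M_j=\|a_j\|^2>0$ and the square root has infinite slope at zero, all $\mu_j$ are positive. Put $G=\sum_jM_j/\mu_j$. The optimality condition at $Y^*$ reads $\tr(GY)\le\tr(GY^*)=\Gamma$ for all feasible $Y$, which means $G\preceq\Gamma I$. The function $\psi_\mu$ is $1/\mu$-smooth, and $\Exp\ve{a_j}{h_{[\hat S]}}^2=\rho\,h^TM_jh$. So, as in \cite{QR}, $\phi$ satisfies \eqref{eq:ESO} with $\beta=\Gamma$. Its accuracy is $\epsilon=\frac12\sum_j\mu_j=\Gamma/2$.

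Now let $\phi$ be any $\epsilon$-smoothing satisfying \eqref{eq:ESO}. Let $h_t$ be centered Gaussian vectors with covariance $Y^*$ and let $S_t$ be copies of $\hat S$, all independent. Put $X_k=\eta k^{-1/2}\sum_{t\le k}(h_t)_{[S_t]}$. Applying \eqref{eq:ESO} $k$ times gives
\[
\Exp\|AX_k\|_1\le\Exp\,\phi(X_k)\le\epsilon+\rho\beta\eta^2/2 .
\]
The variable $\ve{a_j}{X_k}$ has variance $\eta^2\rho\mu_j^2$. By the central limit theorem and uniform integrability, the left side tends to $\eta\,\Gamma\sqrt{2\rho/\pi}$. Optimizing $\eta$ gives $\epsilon\beta\ge\Gamma^2/\pi$.

For $A=I$ we have $\Gamma^2=n=c(K)$, so the upper bound is exact. For the lower bound, let $ma_1,\dots,ma_m$ be independent standard Gaussian vectors. As $m\to\infty$, we have $\kappa(K,\hat S)\le r(K)^2/2\to1/\pi$. The choice $Y=I/n$ gives $\Gamma\ge\sum_j\|a_j\|/\sqrt n$, which tends to $1$ as $m\to\infty$ and then $n\to\infty$.
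\end{proof}

For $\tau=n$, Theorem~\ref{thm:l1} reduces to the little Grothendieck inequality, known in optimization as Nesterov's $\pi/2$ theorem \cite{N98}. In general it gives a rule for the dual weights, which were chosen heuristically in \cite{FR}. With these weights, no other smoothing of $\|Ax\|_1$, separable or not, can lengthen the steps by more than a factor $\pi/2$.

\end{document}
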